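# On Undecidability of Local Queries in Description Logics with Non-Local Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study query entailment in $(\mathcal{ALCIQ}^-)^+$, the description logic with inverse roles, transitive closure, and forward-only counting. Gogacz et al. (2020) proposed it as a next target after settling finite entailment for $\mathcal{ALCOI}^+$ and $\mathcal{ALCOQ}^+$. We show that finite and unrestricted entailment are both undecidable, with one role name, no nominals, and a fixed conjunctive query that does not use closure. It suffices to extend $\mathcal{ALCI}$ with two fixed axioms: each element has at most one successor in one concept, and reaches at most two elements of another. Either the ABox can be a single assertion, or the TBox can be fixed. For one role and one assertion, we show that decidability returns if the first axiom is dropped, if the query is acyclic, or, over unrestricted models, if two is lowered to one. The construction also refutes the unravelling lemma of Gogacz et al. for $(\mathcal{ALCIQ}^-)^+$, a case that their main theorem does not use.

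## 1 Introduction

An ontology-mediated query asks what holds in all models of some data and a body of background knowledge. When that knowledge is written in a description logic (DL), decidability usually rests on the fact that a counter-model can be rearranged into something close to a tree. Restricting attention to finite models makes the rearrangement harder, and so does any construct that refers to arbitrarily long paths.

Gogacz et al. (2020) overcame both difficulties for $\mathcal{ALCOI}^+$ and $\mathcal{ALCOQ}^+$. They proved that finite entailment of unions of conjunctive queries with transitive closure is 2ExpTime-complete for either logic. The first logic has inverse roles, and the second counts along a role and along its closure. Their closing section suggests combining these features in the logic $(\mathcal{ALCIQ}^-)^+$, which allows inverses but never counts along them. Much of their argument is already phrased for its single-role fragment.

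There were good reasons to expect decidability. Counting along transitive roles in both directions is undecidable (Kazakov, Sattler, and Zolin 2007), but forward counting with inverses is not (Bednarczyk, Kieroński, and Witkowski 2019). For the resulting logic $\mathcal{SIQ}^-$, even unrestricted entailment of positive regular path queries is in 2ExpTime (Gogacz et al. 2019). The closest undecidability results for queries, due to Ortiz, Rudolph, and Šimkus (2010) and to Rudolph (2016), combine unbounded paths with inverses, counting, and *nominals*. Without nominals, and with counting along single edges only, unrestricted entailment of path queries is decidable (Calvanese, Eiter, and Ortiz 2014).

In this paper we show that the combination is nevertheless undecidable, over finite and over arbitrary models. The proof needs no nominals, only one role name, and only one *local* query: a fixed cycle of eight edges. Closure occurs exactly once, in the axiom $\top\sqsubseteq({\le}2\;r^*\,B)$. If closure may also occur in existential restrictions, unrestricted entailment becomes $\Pi^1_1$-complete. We complement these lower bounds with three decision procedures, for single-role knowledge bases with a one-assertion ABox, that show which ingredients are needed.

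The construction also corrects the source. Lemma 2 of Gogacz et al. (2020) promises counter-models with hybrid decompositions of bounded width for single-role $(\mathcal{ALCIQ}^-)^+$. We show that no bound of the stated kind holds. Their main theorem applies the lemma only to $\mathcal{ALCI}^+$ and $\mathcal{ALCQ}^+$, to which our example does not belong.

Two older ideas lie behind the proof. First, a positive query can test a negative fact if the ontology records one of two alternatives for every pair of elements. Pratt-Hartmann (2009) and Baader, Bednarczyk, and Rudolph (2020) use this, with unguarded axioms supplying the record. Second, a functional role leaving a nominal creates further elements that behave like nominals (Rudolph and Glimm 2010). We have no unguarded axioms, so we build a record of inequality by induction: the part already known to be correct lets the query verify the next part.

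## 2 Preliminaries

### 2.1 Description Logics

We use a single role name $r$. Concepts of $(\mathcal{ALCIQ}^-)^+$ are given by
$$C,D::=A\mid\neg C\mid C\sqcap D\mid\exists s.C\mid({\le}n\;s'\,C),$$
where $A$ is a concept name, $s\in\{r,r^-,r^*,(r^-)^*\}$, and $s'\in\{r,r^*\}$. We use the usual abbreviations. Removing counting and closure gives $\mathcal{ALCI}$. A TBox is a finite set of concept inclusions (CIs), an ABox is a finite set of assertions, and a knowledge base (KB) consists of one of each. An ABox is *trivial* if it is a single assertion $A(a)$.

A KB is *basic* if it has an $\mathcal{ALCI}$ TBox and a trivial ABox. We extend basic KBs with the CIs
$$\mathsf F:\ \ \top\sqsubseteq({\le}1\;r\;\mathit{Num}),\qquad\qquad \mathsf R_k:\ \ \top\sqsubseteq({\le}k\;r^*\,B),$$
where $\mathit{Num}$ and $B$ are fixed concept names. We write, for example, $\mathcal K+\mathsf F+\mathsf R_2$.

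### 2.2 Interpretations

The semantics is standard, with $r^*$ denoting the reflexive-transitive closure of $r$. We write $d\to e$ for an $r$-edge, and call $e$ a *successor* of $d$ and $d$ a *predecessor* of $e$. We say that $d$ *reaches* $e$ if $(d,e)$ belongs to $r^*$. The *type* $\mathsf{tp}(d)$ is the set of concept names under consideration that hold at $d$. When the interpretation is clear, we identify a concept with its extension.

### 2.3 Queries and Entailment

A *conjunctive query* (CQ) is a connected set of atoms $A(x)$ and $r(x,y)$ over variables. A UCQ is a finite union of CQs. Our queries thus contain neither transitive atoms nor individual names. A CQ is *acyclic* if its role atoms form an undirected tree, without loops or parallel edges. A UCQ is acyclic if all its CQs are.

A *counter-model* for $\mathcal K$ and $Q$ is a model of $\mathcal K$ in which $Q$ has no match. We write $\mathcal K\models Q$ if there is no counter-model, and $\mathcal K\models_{\mathsf{fin}}Q$ if there is no finite one.

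### 2.4 Normal Form

In Section 7 we assume that basic KBs use only CIs of the forms
$$\textstyle\bigsqcap_iA_i\sqsubseteq\bigsqcup_jA'_j,\qquad A\sqsubseteq\forall s.A',\qquad A\sqsubseteq\exists s.A',$$
with $s\in\{r,r^-\}$. Introducing fresh concept names achieves this without affecting either kind of entailment.

## 3 Plan of Attack

All our lower bounds use the following CQ $q$, whose role atoms form a cycle of length eight:
$$\begin{aligned}
&r(x,u),\ r(y,u),\ \mathit{Num}(u),\\
&r(x,x_1),\ r(x_1,x_2),\ r(x_2,v),\ \mathit{Link}(x_1),\\
&r(y,y_1),\ r(y_1,y_2),\ r(y_2,v),\ \mathit{Head}(y_1),\ \mathit{Mark}(y),\ \mathit{Num}(v).
\end{aligned}$$

**Theorem 1.** *In each of the following classes, the KBs that entail $q$ are recursively inseparable from the KBs that do not finitely entail $q$:*

1. *the KBs $\mathcal K+\mathsf F+\mathsf R_2$ with $\mathcal K$ basic;*
2. *the KBs with an arbitrary ABox and one fixed TBox, consisting of $\mathsf F$, $\mathsf R_2$, and single-role $\mathcal{ALCI}$ inclusions.*

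*In particular, finite and unrestricted entailment of $q$ are undecidable in both classes.*

**Theorem 2.** *Unrestricted entailment of $q$ over single-role $(\mathcal{ALCIQ}^-)^+$ KBs with trivial ABoxes is $\Pi^1_1$-complete.*

**Theorem 3.** *For each $w$ there is a basic KB $\mathcal K$ such that $\mathcal K+\mathsf F+\mathsf R_2\not\models_{\mathsf{fin}}q$, but no counter-model, finite or infinite, has a well-connected hybrid decomposition of width at most $w$.*

Two ingredients of Theorem 1 are already known to be necessary. Without $\mathsf R_2$, finite and unrestricted CQ entailment are decidable (Pratt-Hartmann 2009). Without inverses, finite entailment is decidable (Gogacz et al. 2020). For the other ingredients we show the following.

**Theorem 4.** *Given a basic KB $\mathcal K$, a UCQ $Q$, and $k\ge1$, one can decide:*

1. *finite and unrestricted entailment of $Q$ over $\mathcal K+\mathsf R_k$, which coincide;*
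2. *finite and unrestricted entailment of $Q$ over $\mathcal K+\mathsf F+\mathsf R_k$, if $Q$ is acyclic;*
3. *unrestricted entailment of $Q$ over $\mathcal K+\mathsf F+\mathsf R_1$.*

The argument has four parts.

**I.** Section 4 gives a fixed TBox whose models contain *rows* of cells. In a counter-model, the $k$th cells of all rows with a common origin point to the same element.

**II.** Section 5 writes tilings on these rows and proves Theorems 1 and 2.

**III.** Section 6 finds large subdivided complete bipartite graphs in the aligned rows and proves Theorem 3.

**IV.** Section 7 proves Theorem 4 by reductions to the guarded fragment, to two-variable logic with counting, and to $\mathcal{ALCOIQ}$.

## 4 Aligning Rows

We use the abbreviations
$$\begin{aligned}
\mathsf{Start}(C)&=\exists r^-.\big(\mathit{Head}\sqcap\exists r^-.(C\sqcap\exists r.\mathit{Zero})\big),\\
\mathsf{Next}(C)&=\exists r.(\mathit{Link}\sqcap\exists r.C).
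\end{aligned}$$
The TBox $\mathcal T_0$ contains $\mathsf F$ and $\mathsf R_2$, makes $\mathit{Num}$, $\mathit{Head}$, $\mathit{Cell}$, and $\mathit{Link}$ pairwise disjoint, and contains
$$\begin{aligned}
&\mathit{Zero}\sqsubseteq B\sqcap\mathit{Col},\qquad \mathit{Head}\sqsubseteq B,\qquad \mathit{Ref}\sqsubseteq\mathit{Cell}, &&(1)\\
&\mathit{Num}\sqsubseteq(\exists r.\exists r.\mathit{Zero})\sqcap\exists r^-.\mathit{Head}, &&(2)\\
&\mathit{Cell}\sqsubseteq\exists r.\mathit{Head}\sqcap\exists r.\mathit{Col}, &&(3)\\
&\mathit{Col}\sqsubseteq\mathit{Num}\sqcap\exists r.\mathit{Col}\sqcap\exists r^-.\mathit{Col}, &&(4)\\
&\mathit{Col}\sqsubseteq\mathsf{Start}(\mathit{Ref}\sqcap\mathit{Mark})\sqcup\big(\mathit{Zero}\sqcap\mathsf{Start}(\mathit{Ref})\big), &&(5)\\
&\mathit{Ref}\sqsubseteq\mathsf{Next}(\mathit{Ref}\sqcap\mathit{Mark})\sqcup\big(\mathsf{Next}(\mathit{Head})\sqcap\mathsf{Next}(\mathit{Ref})\big). &&(6)
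\end{aligned}$$
Elements of $\mathit{Num}$, $\mathit{Col}$, $\mathit{Zero}$, $\mathit{Head}$, $\mathit{Cell}$, and $\mathit{Link}$ are called *numbers*, *columns*, *zeros*, *heads*, *cells*, and *links*. Elements of $\mathit{Mark}$ are *marked*.

The axiom $\mathsf R_2$ has two uses: it gives the numbers a common origin, and it gives the cells of a row a common head.

**Lemma 1.** *In a model of $\mathcal T_0$, each number or cell $d$ reaches exactly one zero, denoted $z(d)$. Each cell reaches exactly one head.*

*Proof.* Heads and zeros belong to $B$, and no head is a zero. By (2), a number reaches a zero and has a predecessor that is a head. If the number reached two zeros, this head would reach three elements of $B$. A cell reaches a head and, through a column, a zero. By $\mathsf R_2$ it reaches no other element of $B$. ∎

In particular, if $d$ and $e$ are numbers or cells and $d$ reaches $e$, then $z(d)=z(e)$.

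**Definition 1 (row).** A *row* of a number $e$ is a sequence of cells $c_0,c_1,\dots$ such that:

- $c_0\to h\to e$ for some head $h$;
- $c_0$ has an edge to a zero;
- for each $k$, there is a link $\ell$ with $c_k\to\ell\to c_{k+1}$.

The cells need not be distinct. Since $c_0$ reaches every $c_k$, Lemma 1 and (3) give $c_k\to h$ and $z(c_k)=z(e)$ for all $k$. We call $h$ the head of the row.

By (5) and (6), for each column $e$ we can fix a *reference row* $d^e_0,d^e_1,\dots$ with two properties:

- if $d^e_0$ is unmarked, then $e$ is a zero;
- if $d^e_{k+1}$ is unmarked, then $d^e_k\in\mathsf{Next}(\mathit{Head})$.

The intended meaning of a mark on $d^e_k$ is that $e$ is not the $k$th column.

Fix a zero $z$. Let $n_0=z$, and let $n_{k+1}$ be the unique successor of $n_k$ in $\mathit{Num}$. By (4) and $\mathsf F$, this defines a sequence of columns, possibly with repetitions.

**Lemma 2 (alignment).** *Let $\mathcal I$ be a counter-model for $\mathcal T_0$ and $q$. If $c_0,c_1,\dots$ is a row of a number $e$ with $z(e)=z$, then $c_k\to n_k$ for all $k$.*

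*Proof.* We prove two statements simultaneously, by induction on $k$.

- $(\mathrm A_k)$ In every row $c_0,c_1,\dots$ of a number $e$ with $z(e)=z$, we have $c_k\to n_k$.
- $(\mathrm B_k)$ If $e$ is a column with $z(e)=z$ and $d^e_k$ is unmarked, then $e=n_k$.

The cell $c_0$ has an edge to a zero, which must be $z(c_0)=z$. This gives $(\mathrm A_0)$. If $d^e_0$ is unmarked, then $e$ is a zero, so $e=z(e)=z$. This gives $(\mathrm B_0)$.

Assume $(\mathrm A_k)$ and $(\mathrm B_k)$. We first prove:

> $(*)$ Let $c$ be a cell with $z(c)=z$ and $c\to n_k$. If $c\to\ell\to t\to g$, where $\ell$ is a link and $g$ is a column, then $g=n_{k+1}$.

By (4), there is a column $p$ with $p\to g$. We have $z(p)=z(g)=z(c)=z$, so $d^p_k\to n_k$ by $(\mathrm A_k)$. Let $h$ be the head of the reference row of $p$, so that $d^p_k\to h\to p$. If $d^p_k$ were marked, then
$$(x,x_1,x_2,\;y,y_1,y_2,\;u,v)\mapsto(c,\ell,t,\;d^p_k,h,p,\;n_k,g)$$
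would be a match for $q$. Hence $d^p_k$ is unmarked, and $p=n_k$ by $(\mathrm B_k)$. Now $\mathsf F$ gives $g=n_{k+1}$, proving $(*)$.

For $(\mathrm A_{k+1})$, use (3) to pick a column $g$ with $c_{k+1}\to g$. Apply $(*)$ to the path $c_k\to\ell\to c_{k+1}\to g$.

For $(\mathrm B_{k+1})$, suppose $d^e_{k+1}$ is unmarked. Then $d^e_k\to\ell\to h$ for a link $\ell$ and a head $h$. By Lemma 1, $h$ is the head of the reference row of $e$, so $h\to e$. By $(\mathrm A_k)$ we may apply $(*)$ to this path, obtaining $e=n_{k+1}$. ∎

## 5 Encoding Tilings

A *domino system* is a triple $D=(T,H,V)$ with $T=\{0,\dots,n-1\}$ and $H,V\subseteq T\times T$. A *tiling* is a map $f:\mathbb N^2\to T$ such that
$$(f(l,j),f(l+1,j))\in H\quad\text{and}\quad(f(l,j),f(l,j+1))\in V$$
for all $l,j$. Its *bottom line* is the sequence $f(0,0),f(1,0),\dots$. It has *period* $p\ge1$ if $f(l+p,j)=f(l,j+p)=f(l,j)$ for all $l,j$.

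A *seed* is a nonempty word over $T$ whose consecutive letters are related by $H$. A seed *starts* $f$ if it is a prefix of the bottom line.

**Fact 1 (Gurevich and Koryakov 1972).** *The domino systems with no tiling are recursively inseparable from those with a periodic tiling.*

**Fact 2.** *There is a domino system for which the seeds that start no tiling are recursively inseparable from those that start a periodic tiling.*

**Fact 3 (Harel 1985).** *It is $\Sigma^1_1$-complete to decide, given $D$ and $t^*\in T$, whether some tiling has infinitely many occurrences of $t^*$ in its bottom line.*

Fact 2 follows from the usual simulation of Turing machines; Appendix A gives a proof.

### 5.1 From Counter-Models to Tilings

The query lets one row read only one bit per column from another row, namely the mark. We therefore spread each tile over $n$ cells. For $t,i\in T$, the concept name $S_{t,i}$ stands for position $i$ in a block encoding the tile $t$. Put
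$$S^+_{t,i}=S_{t,i+1}\ \text{ for } i<n-1,\qquad S^+_{t,n-1}=\textstyle\bigsqcup_{(t,t')\in H}S_{t',0}.$$
The TBox $\mathcal T_D$ extends $\mathcal T_0$, makes the $S_{t,i}$ pairwise disjoint, and contains
$$\begin{aligned}
&\mathit{Level}\sqsubseteq\mathit{Num}\sqcap\exists r.\mathit{Level}\sqcap\mathsf{Start}\big(\textstyle\bigsqcup_tS_{t,0}\big), &&(7)\\
&S_{t,i}\sqsubseteq\mathit{Cell}\sqcap\mathsf{Next}(S^+_{t,i}), &&(8)\\
&S_{t,t}\sqsubseteq\mathit{Mark}, &&(9)\\
&S_{t,i}\sqsubseteq\mathsf{Next}(\mathit{Head})\qquad\text{whenever }(i,t)\notin V. &&(10)
\end{aligned}$$
A row $c_0,c_1,\dots$ *spells* $t_0,t_1,\dots$ if $(t_l,t_{l+1})\in H$ and $c_{ln+i}\in S_{t_l,i}$ for all $l$ and all $i<n$. By (7) and (8), each element of $\mathit{Level}$ has a row that spells some sequence.

**Lemma 3.** *Suppose that, in a counter-model for $\mathcal T_D$ and $q$, some $w_0\in\mathit{Level}$ has a row spelling $\tau$. Then $D$ has a tiling with bottom line $\tau$.*

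*Proof.* Use (7) to choose $w_0\to w_1\to\cdots$ in $\mathit{Level}$. All $w_j$ reach the same zero $z$, so Lemma 2 applies to their rows with one sequence $n_0,n_1,\dots$. For $w_0$ take the given row, and for each other $w_j$ take any row that spells a sequence. Let $c_{j,k}$ be the $k$th cell of this row, $h_j$ its head, and $f(0,j),f(1,j),\dots$ the sequence it spells. The horizontal constraints hold by definition.

Suppose that $t=f(l,j)$ and $t'=f(l,j+1)$ satisfy $(t,t')\notin V$. Put $k=ln+t$. The cell $c_{j,k}$ is in $S_{t,t}$, so it is marked. The cell $c_{j+1,k}$ is in $S_{t',t}$, so by (10) and Lemma 1 there is a link $\ell$ with $c_{j+1,k}\to\ell\to h_{j+1}$. Both cells point to $n_k$ by Lemma 2. Hence
$$(x,x_1,x_2,\;y,y_1,y_2,\;u,v)\mapsto(c_{j+1,k},\ell,h_{j+1},\;c_{j,k},h_j,w_j,\;n_k,w_{j+1})$$
is a match for $q$, a contradiction. ∎

### 5.2 From Tilings to Counter-Models

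Given a tiling $f$, we define an interpretation $\mathcal I_f$ using index sets $X$ and $Y$. In the *infinite version*, $X=\mathbb Z$ and $Y=\mathbb N$. If $f$ has period $p$, there are also *finite versions*, in which $X=Y=\mathbb Z_m$ for a positive multiple $m$ of $np$.

The numbers are the columns $n_i$ for $i\in X$ and the elements $w_j\in\mathit{Level}$ for $j\in Y$. The only zero is $n_0$. There is one unlabelled element $o$. For each number $e$ there are a head $h_e$ and a link $\ell_e$, and for each $k\in Y$ a cell $c_{e,k}$ and a link $\ell_{e,k}$. The concept $B$ consists of $n_0$ and all heads.

The following edges are always present:
$$\begin{gathered}
n_i\to n_{i+1},\qquad w_j\to w_{j+1},\qquad e\to o\to n_0,\qquad \ell_e\to h_e\to e,\\
c_{e,k}\to h_e,\qquad c_{e,k}\to n_k,\qquad c_{e,k}\to\ell_{e,k}\to c_{e,k+1}.
\end{gathered}$$
The labels of cells and the remaining edges are as follows.

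- The cell $c_{n_i,k}$ is in $\mathit{Ref}$. It is marked iff $k\ne i$. It has an edge to $\ell_{n_i}$ iff $k+1=i$.
- Let $k=ln+i$ with $0\le i<n$, and let $t=f(l,j)$. The cell $c_{w_j,k}$ is in $S_{t,i}$. It is marked iff $i=t$. It has an edge to $\ell_{w_j}$ iff $(i,t)\notin V$.

**Lemma 4.** *Each version of $\mathcal I_f$ is a counter-model for $\mathcal T_D$ and $q$.*

*Proof.* Each element has at most one successor in $\mathit{Num}$, so $\mathsf F$ holds. The numbers and $o$ reach no element of $B$ other than $n_0$. The head, cells, and links associated with $e$ reach no element of $B$ other than $h_e$ and $n_0$. Thus $\mathsf R_2$ holds.

For (5), note that $c_{n_i,0}$ is marked unless $i=0$. For (6), either $c_{n_i,k+1}$ is marked, or $k+1=i$ and $c_{n_i,k}\to\ell_{n_i}\to h_{n_i}$. The other CIs are immediate from the definition.

Suppose $q$ has a match, and identify variables with their images. Only cells have edges to links, and only cells are marked. Since $x$ and $y$ point to the same number, $x=c_{e,k}$ and $y=c_{e',k}$ for some $e,e',k$. Then $y_1=h_{e'}$ and $y_2=e'$, so $e'\to v$. There are three cases.

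- If $x_1=\ell_{e,k}$, then $x_2=c_{e,k+1}$ and $v=n_{k+1}$. Hence $e'=n_k$, but $c_{n_k,k}$ is unmarked.
- If $x_1=\ell_e$ and $e=n_i$, then $i=k+1$ and $v=e=n_{k+1}$. Again $e'=n_k$, which is impossible.
- If $x_1=\ell_e$ and $e\in\mathit{Level}$, then $v=e$, so $e'=w_j$ and $e=w_{j+1}$ for some $j$. Write $k=ln+i$. The mark on $y$ gives $i=f(l,j)$. The edge $x\to\ell_e$ gives $(i,f(l,j+1))\notin V$. This contradicts the assumption that $f$ is a tiling. ∎

### 5.3 Wrapping Up

*Proof of Theorem 1.* For item 1, map $D$ to the KB $(\mathcal T_D,\{\mathit{Level}(a)\})$. If $D$ has no tiling, this KB entails $q$ by Lemma 3. If $D$ has a periodic tiling, Lemma 4 gives a finite counter-model, with $a=w_0$. Fact 1 completes the argument.

For item 2, fix the system $D$ from Fact 2. Given a seed $\sigma=t_0\cdots t_{s-1}$, let $\mathcal A_\sigma$ consist of
$$\mathit{Level}(a),\ \ \mathit{Head}(h),\ \ \mathit{Zero}(z),\ \ r(h,a),\ \ r(c_0,h),\ \ r(c_0,z),$$
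the assertions $S_{t_l,i}(c_{ln+i})$ for $l<s$ and $i<n$, and the assertions $r(c_k,\ell_k)$, $\mathit{Link}(\ell_k)$, $r(\ell_k,c_{k+1})$ for $k<ns-1$.

In every model of $(\mathcal T_D,\mathcal A_\sigma)$, (8) extends these cells to a row of $a$ spelling a sequence with prefix $\sigma$. So if $\sigma$ starts no tiling, the KB entails $q$ by Lemma 3. If $\sigma$ starts a periodic tiling $f$, then a finite version of $\mathcal I_f$ with $m\ge ns$ is a counter-model, after naming its elements in the obvious way. ∎

*Proof of Theorem 2.* If a counter-model exists, a countable one exists, by the Löwenheim–Skolem theorem for countable disjunctions. Being a counter-model is an arithmetical property of countable interpretations. Hence entailment is in $\Pi^1_1$.

For hardness, take $D$ and $t^*$ as in Fact 3, and put $G=S_{t^*,0}$. Use the ABox $\{\mathit{Init}(a)\}$ and extend $\mathcal T_D$ with
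$$\begin{aligned}
&S_{t,i}\sqsubseteq\forall r.\big(\neg\exists r^*.G\ \sqcup\ (\mathit{Link}\sqcap\forall r.S^+_{t,i})\big), &&(11)\\
&\mathit{Init}\sqsubseteq\mathit{Level}\sqcap\mathsf{Start}\big((\textstyle\bigsqcup_tS_{t,0})\sqcap\forall r^*.(\neg\mathit{Cell}\sqcup\exists r^*.G)\big). &&(12)
\end{aligned}$$
Suppose $t^*$ recurs in the bottom line of $f$. The infinite version of $\mathcal I_f$, with $\mathit{Init}=\{w_0\}$, satisfies (12). It also satisfies (11), because $\ell_{e,k}$ is the only successor of $c_{e,k}$ that reaches a cell.

Conversely, take a counter-model and the cell $c_0$ provided for $a$ by (12). We extend it to a row in stages. At each stage, use (8) to append a link and a cell. This cell is reachable from $c_0$, so it has a path to $G$. By (11), that path alternates between links and cells, and each cell after one in $S_{t,i}$ is in $S^+_{t,i}$. Append the whole path. The resulting row spells a sequence containing $t^*$ infinitely often, and Lemma 3 gives the required tiling. ∎

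## 6 Ruling Out Hybrid Decompositions

We recall Definitions 2 and 5 of Gogacz et al. (2020). A *hybrid decomposition* of $\mathcal I$ is a tree in which each node $v$ carries a finite interpretation (its *bag*) with domain $\Delta_v$, a set $\Gamma_v\subseteq\Delta_v$, and an element $f_v\in\Delta_v$. Three conditions are required:

- $\mathcal I$ is the union of the bags;
- the nodes whose bags contain a given element form a connected set;
- $\Delta_u\cap\Delta_v=\{f_v\}\cup(\Gamma_u\cap\Gamma_v)$ whenever $v$ is a child of $u$.

The *width* is the maximum of $|\Gamma_v|$; the bags themselves may be arbitrarily large. In a *well-connected* decomposition, within each bag, every element with an outgoing edge reaches every element with an incoming edge.

*Proof of Theorem 3.* Put $m=2w+2$. Take the ABox $\{\mathit{Zero}(a)\}$, and extend $\mathcal T_0$ with pairwise disjoint concept names $P_i$, for $i\in\mathbb Z_m$, satisfying
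$$\mathit{Zero}\sqsubseteq P_0,\qquad P_i\sqsubseteq\forall r.(\neg\mathit{Num}\sqcup P_{i+1}).$$
For a finite counter-model, take the one-tile system with $H=V=\{(0,0)\}$, the version of $\mathcal I_f$ over $\mathbb Z_m$, and $P_i=\{n_i\}$.

Now consider any counter-model, and define $n_0,n_1,\dots$ from the zero $a$. The columns $n_0,\dots,n_{m-1}$ are distinct. For $i,k<m$, let $h_i$ be the head and $c_{i,k}$ the $k$th cell of the reference row of $n_i$. By Lemma 2, we have edges
$$h_i\leftarrow c_{i,k}\to n_k.$$
The heads are distinct, by $\mathsf F$ and the edges $h_i\to n_i$. The cells are distinct, because each cell determines its head and its successor in $\mathit{Num}$. So the displayed edges form a subdivision $G$ of $K_{m,m}$.

Suppose there is a well-connected hybrid decomposition of width at most $w$. Assign each edge of $G$ to one node whose bag contains it. For a node $u$, obtain $G_u$ from $G$ as follows. Delete $h_i$ with all its cells whenever one of these elements lies in $\Gamma_u$. Delete $n_k$ with all its cells whenever $n_k\in\Gamma_u$.

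At most $w$ of the branch vertices $h_i,n_k$ are deleted. Hence $G_u$ is 2-connected as an undirected graph, it avoids $\Gamma_u$, and any two graphs $G_u,G_v$ share an edge.

The edges of $G_u$ cannot all be assigned to $u$. Otherwise, well-connectedness would let a cell reach two different heads, contrary to Lemma 1. So $u$ has a neighbour $v$ such that some edge of $G_u$ is assigned to $v$'s side of the tree edge $uv$.

The two sides of $uv$ share only $\Delta_u\cap\Delta_v$, which contains at most one vertex of $G_u$. By 2-connectedness, *all* edges of $G_u$ are assigned to $v$'s side. Let $u$ point to this neighbour $v$.

Consider the smallest subtree containing all nodes with assigned edges. It is finite, and each of its nodes points to a neighbour within it. It has more nodes than edges, so two nodes $u,v$ point to each other. Then $G_u$ and $G_v$ have no common edge, a contradiction. ∎

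Lemma 2 of Gogacz et al. (2020) asserts that a single-role $(\mathcal{ALCIQ}^-)^+$ KB with a trivial ABox and a finite counter-model has a counter-model with a well-connected decomposition of width at most $N^c$. Here $N$ is one more than the largest number in the KB, and $c$ counts the concept names bounded by a positive at-most restriction over $r^*$.

For our KBs, $N=3$ and $c=1$. Their optional stickiness transformation raises $N$ to $4$. Thus Theorem 3 with $w=4$ refutes the lemma in this generality.

The failure can be seen in our finite counter-model. Their unravelling shares the zero among bags while making several copies of its successor $n_1$, and this violates $\mathsf F$. Without inverses they drop such edges, and without counting they share no such elements.

## 7 Regaining Decidability

Throughout this section, $\mathcal K$ is a basic KB in normal form with ABox $\{A_0(a)\}$. Queries do not mention $a$, so the ABox only requires $A_0$ to be nonempty. We write $S(d)$ for the set of elements of $B$ reachable from $d$.

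### 7.1 Dropping Functionality

**Fact 4 (Bárány, Gottlob, and Otto 2014).** *Entailment of UCQs by sentences of the guarded fragment, with equality, is decidable and coincides with finite entailment.*

The idea is to let each element carry the set $S(d)$ as part of its identity. A *state* over an interpretation $\mathcal J$ is a triple $(d,S,\preceq)$, where $d\in\Delta^{\mathcal J}$ and $\preceq$ is a preorder on a set $S\subseteq\Delta^{\mathcal J}$ of at most $k$ elements. If $d\in B$, we also require that $d\in S$ and that $d\preceq b$ for all $b\in S$.

A state inherits its type from $d$. We put an edge from $(d,S,\preceq)$ to $(d',S',\preceq')$ if $d\to d'$, the set $S'$ is an upward closed subset of $S$, and $\preceq'$ is the restriction of $\preceq$ to $S'$. A set of states is *closed* if, with these types and edges, it has an element in $A_0$ and satisfies the existential CIs of $\mathcal K$.

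**Lemma 5.** *There is a (finite) counter-model for $\mathcal K+\mathsf R_k$ and $Q$ iff some (finite) $\mathcal J\not\models Q$ satisfies the Boolean and universal CIs of $\mathcal K$ and has a closed set of states.*

*Proof.* In a counter-model, the states $(d,S(d),\preceq)$, with $\preceq$ given by reachability, form a closed set.

Conversely, view a closed set as an interpretation. It is finite if $\mathcal J$ is. Projection to the first component preserves types and edges, so it satisfies $\mathcal K$ and does not satisfy $Q$.

Let $(b,S',\preceq')$ be a state in $B$ reachable from $(d,S,\preceq)$. Then $S'$ is upward closed in $S$, the order $\preceq'$ is the restriction of $\preceq$, and $b$ is a least element of $S'$. Hence $S'=\{b'\in S\mid b\preceq b'\}$. The state is therefore determined by $b\in S$, and $\mathsf R_k$ holds. ∎

The requirements on $\mathcal J$, apart from $\mathcal J\not\models Q$, can be expressed by a guarded sentence. For each preorder $\pi$ on $\{1,\dots,i\}$ with $0\le i\le k$, use a predicate $P_\pi(d,b_1,\dots,b_i)$ to list the chosen states. Being a state is a quantifier-free condition guarded by $P_\pi$. Each existential CI gives sentences
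$$\forall d\,\bar b\ \Big(P_\pi(d,\bar b)\wedge A(d)\ \Rightarrow\ \bigvee_{\pi'}\exists d'\bar b'\,\big(W_{\pi,\pi'}(d,\bar b,d',\bar b')\wedge P_{\pi'}(d',\bar b')\wedge A'(d')\wedge\varphi\big)\Big),$$
where $W_{\pi,\pi'}$ is a fresh guard and the quantifier-free formula $\varphi$ describes an edge in the required direction. Fact 4 and Lemma 5 now give item 1 of Theorem 4.

### 7.2 Dropping the Cycle

An acyclic CQ has a match iff a corresponding $\mathcal{ALCI}$ concept is nonempty. For item 2 it therefore suffices to decide finite and unrestricted satisfiability of $\mathcal K+\mathsf F+\mathsf R_k$. Models may need many elements of $B$, so we first weaken the demand for predecessors.

**Definition 2 (quasi-model).** A *layering* of an interpretation is a map $\lambda$ from its domain to a partial order $\Pi$ that has a strictly increasing *rank* function into $\{0,\dots,k\}$. We require that:

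- $\lambda(e)\ge\lambda(d)$ whenever $e\to d$;
- for each $\pi\in\Pi$, at most $k$ elements $b\in B$ satisfy $\lambda(b)\le\pi$.

A *quasi-model* is a layered interpretation satisfying $\mathcal K+\mathsf F$, except that each CI $A\sqsubseteq\exists r^-.A'$ is weakened. An element $d\in A$ without a predecessor in $A'$ need only have a *proxy*: an edge $e\to d'$ with $e\in A'$, $\mathsf{tp}(d')=\mathsf{tp}(d)$, and $\lambda(e)>\lambda(d')=\lambda(d)$.

Every layered interpretation satisfies $\mathsf R_k$.

**Lemma 6.** *If there is a (finite) quasi-model, then $\mathcal K+\mathsf F+\mathsf R_k$ has a (finite) model.*

*Proof.* Suppose $d$ lacks a predecessor and has a proxy $e\to d'$. Let $U$ be the set of elements whose layer is at least $\lambda(e)$. It is closed under predecessors and contains neither $d$ nor $d'$.

Add a fresh copy of $U$, with the same types and internal edges. Edges leaving the copy keep their original targets, except that the copy of $e$ points to $d$ instead of $d'$. Also copy the layers that are at least $\lambda(e)$. Order these copies among themselves, and above the uncopied layers, as their originals were ordered.

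The elements of $B$ at or below a copied layer correspond bijectively to those at or below its original. Nothing is added below an old layer. So we again have a layering.

The successors of a copied element are the images of its original's successors under a type-preserving map. This preserves $\mathsf F$, the universal CIs, and the forward existential CIs. Predecessors and proxies for elements of $U$ lie within $U$ and are copied. Thus we again have a quasi-model, and $d$ has its predecessor.

For $j=0,\dots,k-1$ in turn, perform this repair simultaneously for all missing predecessors at rank $j$, using a separate copy for each. All elements added in round $j$ have rank greater than $j$. Elements of rank $k$ have no proxies, so they lack no predecessors. After the last round we have a model, and each round preserves finiteness. ∎

**Lemma 7.** *If $\mathcal K+\mathsf F+\mathsf R_k$ has a (finite) model, then it has a (finite) quasi-model in which $|\Pi|$ is bounded by a computable function of $\mathcal K$ and $k$.*

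*Proof.* Partition the model into *classes* according to $S(d)$. Order the classes by inclusion of these sets, and rank them by $|S(d)|$. By induction on rank, define the *profile* of a class to consist of:

- its rank, its number of elements in $B$, and the set of types it realizes;
- the set of profiles of classes strictly below it;
- the set of triples $(\mathsf{tp}(e),\mathsf{tp}(d),\pi)$, where $e\to d$ is an edge leaving the class and $\pi$ is the profile of the class of $d$.

The number of possible profiles is computably bounded. Let $\Pi$ be the set of profiles that occur, and put $\pi'<\pi$ if $\pi$ lists $\pi'$ in its second component. This relation is transitive and increases rank.

Keep one representative class $C_\pi$ for each $\pi\in\Pi$, and give its elements layer $\pi$. Redirect each edge leaving a representative to an element of the same type in the representative of the target's profile. The ABox requirement, $\mathsf F$, and all CIs other than backward existential ones are preserved.

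The profiles at or below $\pi$ belong to distinct classes at or below $C_\pi$ in the original model. All $B$-elements of those classes are reachable from any element of $C_\pi$, so there are at most $k$ in total. Since profiles record these numbers, we have a layering.

Finally, let $d\in C_\pi$ have a required predecessor $e$ in the original model. If $e\in C_\pi$, the edge is kept. Otherwise the class of $e$ has a profile $\pi'>\pi$ containing the triple $(\mathsf{tp}(e),\mathsf{tp}(d),\pi)$. Then $C_{\pi'}$ has an edge with this triple, and after redirection that edge is a proxy for $d$. ∎

For a fixed finite $\Pi$, being a quasi-model is expressible in two-variable logic with counting, using one unary predicate per layer. Finite and unrestricted satisfiability are decidable for this logic (Pratt-Hartmann 2005). Trying all ranked partial orders within the bound of Lemma 7 proves item 2.

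### 7.3 Lowering the Bound

**Fact 5 (Rudolph and Glimm 2010).** *Unrestricted entailment of UCQs over $\mathcal{ALCOIQ}$ KBs is decidable.*

We reduce item 3 to Fact 5, adapting the query labellings of Gogacz et al. (2020, Section 5).

**Splitting the role.** In a model of $\mathsf R_1$, let $P=\exists r^*.B$. Let $r_1$ consist of the edges ending in $P$, and $r_2$ of all other edges. Then:

- (i) $B\subseteq P$, both ends of each $r_1$-edge are in $P$, and no $r_2$-edge ends in $P$;
- (ii) each undirected $r_1$-component contains at most one element of $B$.

Property (ii) holds because the two ends of an $r_1$-edge reach the same unique element of $B$. Conversely, (i) and (ii) imply $\mathsf R_1$ for $r=r_1\cup r_2$, because a path ending in $B$ uses only $r_1$-edges.

Using fresh concept names, write (i), $\mathsf F$, and the TBox of $\mathcal K$ as $\mathcal T_1\cup\mathcal T_2$, where $\mathcal T_i$ is an $\mathcal{ALCIQ}$ TBox mentioning only the role $r_i$. For example, $A\sqsubseteq\exists r.A'$ becomes $A\sqsubseteq A_1\sqcup A_2$ and $A_i\sqsubseteq\exists r_i.A'$. The axiom $\mathsf F$ becomes
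$$\top\sqsubseteq({\le}1\;r_i\;\mathit{Num}),\qquad E_i\sqsubseteq\forall r_i.\neg\mathit{Num},\qquad\top\sqsubseteq E_1\sqcup E_2 .$$
Rewrite $Q$ over $r_1,r_2$ and close it under identification of variables. Whenever $Q$ has a match, one of its CQs now has an injective match.

**Labelling the query.** A *fragment* is a nonempty connected subset of a CQ in $Q$. For each fragment $p$ and each variable $x$ of $p$, introduce a concept name $A_{p,x}$.

Consider a partition of $p$ into fragments $p_0,\dots,p_l$, with $x$ in $p_0$. Suppose that $p_1,\dots,p_l$ are pairwise variable-disjoint and that each $p_i$ with $i\ge1$ shares exactly one variable $x_i$ with $p_0$. For each such partition impose the rule
$$p_0\wedge\textstyle\bigwedge_{i=1}^lA_{p_i,x_i}(x_i)\ \Rightarrow\ A_{p,x}(x).$$
Also require $A_{p,x}$ to be empty for $p\in Q$. Using names for complements, let $Q'$ be the UCQ that detects violations of these requirements.

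Call a set $\Theta$ of types *good* if some type in it contains $A_0$, and for every $\tau\in\Theta$ and $i\in\{1,2\}$ there is an *$i$-bag* realizing $\tau$. An $i$-bag is a model of $\mathcal T_i$ that has only $r_i$-edges, realizes only types from $\Theta$, and avoids $Q'$. For $i=1$ it must also have at most one element in $B$.

The last condition is expressed by $B\sqsubseteq\{o\}$. Hence goodness is decidable by Fact 5, and the following lemma completes the proof of Theorem 4.

**Lemma 8.** *$\mathcal K+\mathsf F+\mathsf R_1\not\models Q$ iff there is a good set of types.*

*Proof.* In a counter-model, interpret $A_{p,x}$ as the set of images of $x$ under matches for $p$. The result avoids $Q'$. Its realized types form a good set, with the $r_i$-components serving as $i$-bags.

Conversely, start with a 1-bag realizing a type that contains $A_0$. Whenever an element has no $i$-bag yet, attach a fresh one by identifying the element with an element of the same type in that bag. In the limit, the bags are glued in a tree-like way, and each element lies in exactly one bag of each kind. Thus $\mathcal T_1$, $\mathcal T_2$, and (ii) hold.

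We show by induction on $|p|$ that every injective match $\eta$ for a fragment $p$ satisfies $\eta(x)\in A_{p,x}$. If $p$ has no role atom, use the rule with $l=0$.

Otherwise choose a role atom containing $x$, and the bag containing its image. Let $p_0$ consist of the role atoms mapped to this bag and the concept atoms on their variables. Let $p_1,\dots,p_l$ be the connected components of the remaining atoms.

A path that leaves the bag can return only through the element where it left. As $p$ is connected and $\eta$ is injective, $p_0$ is connected and each $p_i$ shares exactly one variable $x_i$ with it. By induction, $\eta(x_i)\in A_{p_i,x_i}$. The bag avoids $Q'$, so $\eta(x)\in A_{p,x}$.

Since $A_{p,x}$ is empty for $p\in Q$, the glued interpretation does not satisfy $Q$. ∎

## 8 Outlook

The decidability results for $\mathcal{ALCOI}^+$ and $\mathcal{ALCOQ}^+$ do not extend to $(\mathcal{ALCIQ}^-)^+$, even for one role and one fixed local query. Forbidding counting along inverses is not a sufficient safeguard: forward counting along a role and along its closure already lets the query align arbitrarily many rows.

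Several questions are not settled here. Item 3 of Theorem 4 concerns unrestricted models only. Our decision procedures cover one global at-most restriction over $r^*$, rather than all uses of closure, and we have not optimized their complexity. Finally, acyclic queries are decidable over the KBs in item 1 of Theorem 1, while a cycle of length eight is not. It would be interesting to know the shortest cycle that yields undecidability.

## References

Baader, F.; Bednarczyk, B.; and Rudolph, S. 2020. Satisfiability and query answering in description logics with global and local cardinality constraints. In *ECAI*.

Bárány, V.; Gottlob, G.; and Otto, M. 2014. Querying the guarded fragment. *Logical Methods in Computer Science* 10(2).

Bednarczyk, B.; Kieroński, E.; and Witkowski, P. 2019. On the complexity of graded modal logics with converse. In *JELIA*.

Calvanese, D.; Eiter, T.; and Ortiz, M. 2014. Answering regular path queries in expressive description logics via alternating tree-automata. *Information and Computation* 237.

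Gogacz, T.; Gutiérrez-Basulto, V.; Ibáñez-García, Y.; Jung, J. C.; and Murlak, F. 2019. On finite and unrestricted query entailment beyond SQ with number restrictions on transitive roles. In *IJCAI*.

Gogacz, T.; Gutiérrez-Basulto, V.; Gutowski, A.; Ibáñez-García, Y.; and Murlak, F. 2020. On finite entailment of non-local queries in description logics. In *KR*. Numbering follows arXiv:2006.16869.

Gurevich, Y., and Koryakov, I. 1972. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal* 13.

Harel, D. 1985. Recurring dominoes: making the highly undecidable highly understandable. *Annals of Discrete Mathematics* 24.

Kazakov, Y.; Sattler, U.; and Zolin, E. 2007. How many legs do I have? Non-simple roles in number restrictions revisited. In *LPAR*.

Ortiz, M.; Rudolph, S.; and Šimkus, M. 2010. Query answering is undecidable in DLs with regular expressions, inverses, nominals, and counting. INFSYS Research Report 1843-10-03, TU Wien.

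Pratt-Hartmann, I. 2005. Complexity of the two-variable fragment with counting quantifiers. *Journal of Logic, Language and Information* 14(3).

Pratt-Hartmann, I. 2009. Data-complexity of the two-variable fragment with counting quantifiers. *Information and Computation* 207(8).

Rudolph, S. 2016. Undecidability results for database-inspired reasoning problems in very expressive description logics. In *KR*.

Rudolph, S., and Glimm, B. 2010. Nominals, inverses, counting, and conjunctive queries or: why infinity is your friend! *Journal of Artificial Intelligence Research* 39.

## Appendix A: Proof of Fact 2

Take a deterministic Turing machine whose accepted and rejected inputs are recursively inseparable. Write configurations as finite words, with the state attached to the scanned letter. By routine modifications we may assume the following.

- The first position always holds a marker $\vdash$, and the head never moves to its left.
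- The last position holds a marker $\dashv$ or is being scanned. The markers occur nowhere else.
- To lengthen a configuration, the machine erases $\dashv$, steps right, and writes $\dashv$ regardless of the letter it finds. To shorten it, the machine erases $\dashv$, steps left, and writes $\dashv$.
- The machine keeps a copy of its input. Instead of accepting, it restores the initial configuration, blanks the other positions it has used, and starts again.
- The initial state is not rejecting, and transitions are defined for all non-rejecting states.

Let $\delta(a,b,c)$ be the usual rule giving the next content of the middle position of a window. Leave it undefined if the window contains two states or a rejecting state. Also leave it undefined if a head is about to enter $b={\vdash}$ from the left, or $b={\dashv}$ from the right.

The tiles are the windows on which $\delta$ is defined. The relation $H$ relates $(a,b,c)$ to $(b,c,d)$. The relation $V$ relates $(a,b,c)$ to $(a',b',c')$ when $b'=\delta(a,b,c)$. The seed for an input lists the windows of its initial configuration, with a blank added on either side.

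Suppose this seed starts a tiling. By induction on $j$, the middle letters of line $j$ begin with the $j$th configuration, up to the letter ignored during a lengthening step. Indeed, a head outside the configuration could affect it only by entering at a marker or by being adjacent to the simulated head, and no tile allows either. As no tile contains a rejecting state, the input is not rejected.

If the input is accepted, the modified run is periodic and uses bounded space. Pad all its configurations to a common length, leaving at least two trailing blanks, and repeat each padded word horizontally. The windows of these words form a tiling that is periodic in both directions and is started by the seed. Thus a recursive set separating the two classes of seeds would separate accepted from rejected inputs. ∎
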